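# Polynomial Strategies Can Need Total Recall in Infinite-state Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The winner of a reachability game never needs memory, and template-based solvers therefore search for memoryless polynomial strategies. We ask how much memory is needed once the strategy has to be polynomial, and we measure memory in real-valued registers. We consider games with $d$ real variables and a fixed sequence of $N$ moves, in which $d(N-2)$ registers can store the entire relevant past. Our first result is that, for all $d\ge 2$ and $N\ge 3$, some game with linear constraints needs exactly $d(N-2)$ registers. The lower bound holds for all continuous strategies. The game is also robust, meaning that the opponent's move relations are compact while the winner's move relations and target are open. Our second result is that one variable behaves differently. If a robust one-variable game of this form is won by a polynomial strategy with any number of registers, then three registers suffice, whatever $N$ is. Without robustness, one-variable games can need at least $N-3$ registers.

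## 1 Introduction

In a reachability game, player REACH tries to steer the play into a target set and player SAFE tries to prevent this. Games whose states are valuations of real variables model planning and control against an adversary. Their most basic property is memoryless determinacy: whoever can win can do so by looking only at the current state [12].

Chatterjee, Goharshady, Karrabi, Seeliger and Žikelić [8] recently gave an algorithm for such games. It searches simultaneously for a polynomial ranking certificate and a polynomial memoryless strategy. Its semi-completeness theorem assumes that both exist, and the restriction to memoryless strategies is justified by determinacy.

However, the memoryless strategy supplied by determinacy may be discontinuous, even when a polynomial strategy with memory wins. The natural remedy is to give the template a few auxiliary real variables, which we call *registers*, and to synthesize their updates too. This raises the question studied here: **how many registers does a polynomial strategy need?** The current state already contains all information relevant to winning, so one might expect a bound depending only on the number of variables.

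***Contributions.*** We study *layered* games, which consist of a fixed sequence of $N$ moves over $d$ variables. Such a game is *robust* if SAFE's relations are compact while REACH's relations and the target are open.

- *Total recall.* For all $d\ge2$ and $N\ge3$, we construct a robust linear game that needs exactly $d(N-2)$ registers. This is the cost of storing every past valuation, so it is the exact worst case among layered games that polynomial strategies can win. The game has a ranking certificate that is constant on each label, and a piecewise constant memoryless winning strategy (Section 3).
- *Constant memory.* In robust layered games with one variable, three registers suffice whenever any number does. Without robustness, at least $N-3$ can be necessary (Section 4).

***Novelty and limitations.*** To our knowledge, the memory of polynomial strategies in these games has not been studied before. Our lower bound matches the upper bound with no loss, not even an additive one. It applies to every continuous encoding of the past, so it also covers templates such as recurrent networks with continuous activations.

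The results have three limitations. The lower bound does not apply to strategies that branch discontinuously on the state. The upper bounds are proved for layered games. Finally, we do not prove that the constant three is optimal.

***Related work.*** Memory in games is usually counted in automaton states and is caused by the objective, as in Muller games [11] and generalised reachability games [7]. Here it is caused by the form of the strategy. The appendix of [8] suggests replacing piecewise strategies by polynomial approximations. Lemma 3 confirms this for continuous strategies in robust layered games, and Theorem 4 shows how badly it can fail for discontinuous ones.

Topological obstructions to continuous feedback are classical in control theory [5], and a clock removes some of them [9]. Belabbas and Ko [3] study controllers with auxiliary states and use loop-space homology to exclude a strong form of global stabilization. These works concern asymptotic stability and do not determine the memory needed for a given number of moves.

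The closest mathematical antecedent is due to Bestvina, Kapovich and Kleiner [4]. They show that a product of $n$ non-abelian free groups cannot act properly discontinuously on a contractible manifold of dimension less than $2n$. We borrow their use of products of tripods. The set of possible register contents need not be aspherical, so we prove the version we need directly. Our one-variable strategy uses Reeb graphs [2], and the rank argument in Example 2 is in the style of Abelson [1].

## 2 Preliminaries

Distances in Euclidean space are taken in the maximum norm, and $\mathbb S=\mathbb R/\mathbb Z$ is the circle. We use the following special case of the polynomial games of [8].

**Definition 1 (Layered game).** A *layered game* with $d$ variables and $N\ge2$ moves consists of:

- labels $l_0,\dots,l_N$ and an initial valuation $x_0\in\mathbb R^d$;
- for each move $t\in\{1,\dots,N\}$, an owner (REACH or SAFE) and a semialgebraic relation $U_t\subseteq\mathbb R^d\times\mathbb R^d$;
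- a semialgebraic target $\mathcal O\subseteq\mathbb R^d$ at the label $l_N$.

The game is *linear* if all these sets are Boolean combinations of linear inequalities. It is *robust* if SAFE's relations are compact and REACH's relations and $\mathcal O$ are open.

***Semantics.*** The owner of move $t$ goes from $(l_{t-1},x_{t-1})$ to a state $(l_t,x_t)$ with $(x_{t-1},x_t)\in U_t$. A player with no legal move loses. A completed play is won by REACH if $x_N\in\mathcal O$.

**Definition 2 (Strategy with registers).** A strategy of REACH with $m$ registers consists of update maps $u_t:\mathbb R^d\times\mathbb R^m\to\mathbb R^m$ and move maps $\sigma_t:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$. The registers evolve by
$$z_0=0,\qquad z_{t+1}=u_t(x_t,z_t).$$
If REACH owns move $t+1$, she plays $x_{t+1}=\sigma_t(x_t,z_t)$. The strategy is *winning* if, against all legal moves of SAFE, its own moves are legal and every completed play ends in $\mathcal O$. It is *polynomial* or *continuous* if all its maps are.

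Polynomial strategies with $m=0$ are the strategy templates of [8]. The maps may depend on the label, so a clock is free.

***Problem statement.*** For a game $\mathcal G$ won by some polynomial strategy with registers, let $\operatorname{mem}(\mathcal G)$ be the least number of registers of such a strategy. How large can $\operatorname{mem}(\mathcal G)$ be in terms of $d$ and $N$?

**Example 1.** SAFE picks $x_1$ on the unit circle and then $x_2$ on the segment from $0$ to $x_1$. REACH must pick $y\neq0$, with $\langle x_2,y\rangle>0$ if $x_2$ is on the circle. A continuous memoryless winning strategy would be a nowhere-zero vector field on the disc that points outwards along the boundary. Brouwer's theorem excludes this. With two registers, the answer $y=x_1$ wins.

The next lemma, proved in Appendix A, collects three basic facts. The third explains why our examples give SAFE infinitely many choices.

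**Lemma 3.** Let $\mathcal G$ be a layered game.

1. If a polynomial strategy with registers wins, then $\operatorname{mem}(\mathcal G)\le d(N-2)$.
2. If $\mathcal G$ is robust and a continuous strategy with $m$ registers wins, then a polynomial strategy with $m$ registers wins.
3. If SAFE has finitely many choices at each state and REACH has any winning strategy, then $\operatorname{mem}(\mathcal G)=0$.

## 3 Total Recall with Two or More Variables

***Motivation: Which sets cannot be compressed?*** In Example 1, REACH must remember a point of a circle. Making her remember $n$ points of spheres in $\mathbb R^d$ would not force $dn$ registers, because the product of these spheres embeds in $\mathbb R^{(d-1)n+1}$. We use discs with two holes instead, whose non-abelian fundamental groups prevent any saving.

The difficulty is that the rules see only the current valuation, so they cannot check whether REACH recalls the past correctly. We therefore let SAFE *freeze* an angle at any one step and carry it to the end, where it is checked. Continuity transfers the effect of these checks to plays in which nothing is frozen.

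***The arena.*** Fix $d\ge2$. The reader may keep $d=2$ in mind, where the torus factors below disappear.

Let $Q_1(a)$ and $Q_2(a)$ be the boundaries of the axis-parallel squares of half-side $a$ centred at $(-3,0)$ and $(3,0)$. Let $P$ be the rectangle $[-7,7]\times[-4,4]$ with the open squares bounded by $Q_1(1)$ and $Q_2(1)$ removed. It deformation retracts onto the theta-shaped graph $\Theta=Q_1(3)\cup Q_2(3)$. Put
$$B=P\times\mathbb S^{d-2},\qquad E=\Theta\times\mathbb S^{d-2}.$$
Let $\rho_s:B\to B$, for $s\in[0,1]$, be a deformation retraction onto $E$, with $\rho_0=\mathrm{id}$.

Let $\alpha_0,\dots,\alpha_d:\mathbb S\to P$ be counterclockwise piecewise linear parametrizations of the following curves: the outer boundary of $P$ for $k=0$, the square $Q_2(1)$ for $k=2$, and $Q_1(2-1/k)$ for every other $k$. With $e_1,e_2,\dots$ denoting standard basis vectors, define loops in $B$ by
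$$\gamma_k(\theta)=\begin{cases}(\alpha_k(\theta),\,0)&k=0,1,2,\\ (\alpha_k(\theta),\,\theta e_{k-2})&3\le k\le d.\end{cases}$$
These loops are embedded, pairwise disjoint, and disjoint from $E$.

Let $\Delta=[-8,8]\times[-5,5]$. Attach a collar outside $P$ by choosing a piecewise linear embedding
$$c:\mathbb S\times[0,2]\to\Delta\times\{0\},\qquad c(\theta,0)=\gamma_0(\theta),\qquad c(\theta,s)\notin B\ \text{ for } s>0.$$
Write $C$ for its image.

All these sets lie in $\Delta\times\mathbb S^{d-2}$. An annulus embeds piecewise linearly in a square, and applying this $d-2$ times embeds $\Delta\times\mathbb S^{d-2}$ in $\mathbb R^d$. We thus regard all the sets as compact polyhedra in $\mathbb R^d$. All data can be chosen rational.

Fix a rational $\eta>0$ with two properties. First, the open $\eta$-neighbourhood of $B$ admits a retraction $r$ onto $B$. Second, the open $\eta$-neighbourhoods of $E,\gamma_0(\mathbb S),\dots,\gamma_d(\mathbb S)$ are pairwise disjoint.

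***The game.*** Let $n=N-2\ge1$. Choose distinct rational angles $\theta_{j,k}$ for $1\le j\le n$ and $1\le k\le d$, and set
$$W_{j,k}=(\mathbb S\times[0,1])\ \cup\ (\{\theta_{j,k}\}\times[1,2]).$$
This is an annulus with a whisker whose tip identifies the pair $(j,k)$. For $1\le j\le n$, let $R_j$ consist of the following pairs $(x,x')$:

- *Free move:* $x,x'\in B$.
- *Freeze:* $x=\gamma_k(\theta)$ and $x'=c(\theta,s)$, where $1\le k\le d$ and $(\theta,s)\in W_{j,k}$.
- *Carry:* $x=x'\in C$.

Choose rational vectors $v_1,\dots,v_n$ such that the translates $(B\cup C)+v_i$ are pairwise disjoint.

The game $\mathcal G_{d,N}$ starts at $x_0=0$, and SAFE owns the first $n+1$ moves. He picks $x_1\in B$ and then points $x_2,\dots,x_{n+1}$ with $(x_j,x_{j+1})\in R_j$. In his last move he also picks a *query* $i\in\{1,\dots,n\}$, and the valuation actually produced is $x_{n+1}+v_i$.

REACH owns the final move. Her answer $y$ is legal if it satisfies these conditions:

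- **(A1)** $\operatorname{dist}(y,B)<\eta$.
- **(A2)** At a valuation $c(\theta,s)+v_i$ with $s\ge1$, the distance from $y$ to $E\cup\{\gamma_0(\theta),\dots,\gamma_d(\theta)\}$ is less than $\eta$.
- **(A3)** At a valuation $c(\theta_{j,k},2)+v_i$, we have $\|y-\gamma_0(\theta_{j,k})\|<\eta$ if $j<i$, and $\|y-\gamma_k(\theta_{j,k})\|<\eta$ if $j=i$.

The target is $\mathcal O=\mathbb R^d$, so every legal answer wins.

**Theorem 4 (Total recall).** For all $d\ge2$ and $N\ge3$, the layered game $\mathcal G_{d,N}$ is linear and robust, and the following hold.

1. It has a ranking certificate in the sense of [8] that is constant on each label, and a piecewise constant memoryless winning strategy.
2. A polynomial strategy with $d(N-2)$ registers wins.
3. No continuous strategy with fewer than $d(N-2)$ registers wins.

***The lower bound.*** The proof, in Appendix C, shows that REACH's answers to the $n$ queries define a map $B^n\to B^n$ that is injective on fundamental groups. The following lemma, proved in Appendix B, says that such a map cannot be computed through fewer than $dn$ real numbers.

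**Lemma 5 (Incompressibility).** Let $g:B^n\to B^n$ and $z:B^n\to\mathbb R^m$ be continuous. Suppose that $g$ is injective on fundamental groups and that $z(x)=z(x')$ implies $g(x)=g(x')$. Then $m\ge dn$.

***Consequence for template-based synthesis.*** All plays of $\mathcal G_{d,N}$ stay in a box, so the set of allowed valuations can be taken compact. The four-step algorithm of [8] nevertheless returns UNKNOWN at every degree. So does any sound extension whose strategies are continuous and have fewer than $d(N-2)$ registers. This is consistent with the semi-completeness theorem of [8], whose hypothesis fails here.

The implementation in [8] also enlarges the target by one attractor step, which would absorb REACH's final move. Appending $k$ idle moves to the game prevents $k$ such steps from doing so.

## 4 Constant Memory with One Variable

**Theorem 6 (Three registers).** Let $\mathcal G$ be a robust layered game with one variable. If a continuous strategy with any number of registers wins $\mathcal G$, then a polynomial strategy with three registers wins $\mathcal G$.

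***Overview.*** The two players may move in any fixed order. REACH replaces the history by its connected component among the histories that end in the same valuation. These components form a finite graph, which fits in three registers. When she has to move, she continuously selects a substitute history ending at nearly the same valuation and follows the old strategy there.

Over a graph, this selection only requires joining points by paths. With two variables it would also require filling loops by discs, which may be impossible. The proof is in Appendix D.

***Robustness is necessary.*** The next example shows that the hypothesis cannot be dropped.

**Example 2.** Let $n=N-2\ge1$, $x_0=0$ and $I_j=[2j,2j+1]$. In move $j\le n$, SAFE may keep the current value or, if it is $0$, replace it by a point of $I_j$. In move $n+1$ he adds $v_i=(2n+2)i$ for some $1\le i\le n$. The resulting valuation determines $x_n$ and $i$. REACH must answer exactly $x_n$ if $x_n\in I_i$, and exactly $0$ otherwise. The target is $\mathbb R$.

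The correct answer is always $x_i-x_{i-1}$. If REACH stores $x_1,\dots,x_n$, she can recover $v_i=x_{n+1}-x_n$ and select this answer by Lagrange interpolation. Hence a polynomial strategy wins.

Now take any polynomial winning strategy with $m$ registers. Its answers to the $n$ queries form a polynomial map $a:\mathbb R^n\to\mathbb R^n$ of $(x_1,\dots,x_n)$. This map factors polynomially through $(x_n,z_{n+1})\in\mathbb R^{1+m}$.

Let $w_j=e_j+\dots+e_n$. The rules give $a(sw_j)=se_j$ for all $s\in I_j$, and hence for all real $s$. The derivative of $a$ at $0$ therefore has rank $n$. It follows that $m\ge n-1=N-3$.

## 5 Conclusion

Memoryless determinacy does not survive the restriction to polynomial strategies. Among robust layered games that such strategies can win, the worst-case number of registers is at most three for one variable and exactly $d(N-2)$ for $d\ge2$ variables. From two variables on, a template with continuous maps at each label cannot cover all these games unless it has room for the whole past. It remains open whether three is optimal for one variable, and how the bounds change when a limited number of discontinuous tests is allowed.

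## A Proof of Lemma 3

*Part 1.* The content $z_t$ is a polynomial function of $x_1,\dots,x_{t-1}$, and the last move is made at $l_{N-1}$. A strategy that stores $x_1,\dots,x_{N-2}$ as they appear can therefore recompute every $z_t$ it needs.

*Part 2.* By the Stone–Weierstrass theorem, there are polynomial strategies with $m$ registers whose maps converge to the given ones uniformly on compact sets. Suppose that each has a losing play. After passing to a subsequence, either all these plays have their first illegal move of REACH at the same index, or all are completed and end outside $\mathcal O$.

Going through the moves in order, pass to further subsequences along which the valuations and register contents converge. At a move of SAFE, compactness of the relation provides such a subsequence, and the limiting move is legal. REACH's moves and the register updates converge to those prescribed by the continuous strategy.

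The limit is thus a play, or a prefix of one, of the continuous winning strategy. Its moves by REACH are legal, and if completed it ends in $\mathcal O$. These are open conditions, so they hold far enough along the subsequence. This is a contradiction.

*Part 3.* Fix a memoryless winning strategy. Its plays visit only finitely many states. At each label of REACH, interpolate its values on these states by a polynomial map. The new strategy has the same plays. ∎

## B Proof of Lemma 5

We use the following form of the Borsuk–Ulam theorem [10, §4]. *If $V\subset\mathbb R^k$ is bounded and open, $0\in V=-V$, and $m<k$, then every continuous odd map $\partial V\to\mathbb R^m$ has a zero.*

Restrict $g$ and $z$ to $X=E^n$. Since $X$ is a deformation retract of $B^n$, the restriction of $g$ is still injective on fundamental groups. The universal cover of $X$ is
$$p:\widetilde X=T^n\times\mathbb R^{(d-2)n}\longrightarrow X,$$
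where $T$ is the 3-regular tree. Give $T$ edges of length one, and give $\widetilde X$ the sum of the metrics of its factors. Deck transformations are then isometries. Let $\tilde g$ be a lift of $g$ that maps $\widetilde X$ to the universal cover of $B^n$.

***Step 1: The fibres of $\tilde g$ have uniformly bounded diameter.*** Choose a compact set $K\subset\widetilde X$ whose deck translates cover $\widetilde X$. Suppose that $\tilde g(a)=\tilde g(a')$. After translating both points, we may assume $a\in K$ and $a'\in\tau K$ for some $\tau\in\pi_1(X)$. By equivariance,
$$\tilde g(K)\cap g_*(\tau)\,\tilde g(K)\neq\emptyset .$$
The deck action on the universal cover of $B^n$ is properly discontinuous, so only finitely many elements $g_*(\tau)$ satisfy this. As $g_*$ is injective, only finitely many $\tau$ occur. This bounds $\operatorname{dist}(a,a')$.

***Step 2: A map that sends opposite points far apart.*** Fix three rays in $T$ that meet only at their common starting vertex. Identify $\mathbb R^2$ with $\{w\in\mathbb R^3:w_1+w_2+w_3=0\}$. Let $\lambda(w)$ be the point on the ray indexed by the largest coordinate of $w$, at distance $\max w-\operatorname{median}w$ from the vertex.

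If the largest coordinate is not unique, this distance is zero. Hence $\lambda:\mathbb R^2\to T$ is well defined and continuous. The point $\lambda(-w)$ lies on the ray indexed by the smallest coordinate, at distance $\operatorname{median}w-\min w$. Therefore
$$\operatorname{dist}(\lambda(w),\lambda(-w))=\max w-\min w\ \ge\ \|w\|.$$
Taking $\lambda$ on $n$ planar factors and the identity on $\mathbb R^{(d-2)n}$ gives a continuous map $\Lambda:\mathbb R^{dn}\to\widetilde X$ with
$$\operatorname{dist}(\Lambda(w),\Lambda(-w))\ge\|w\|.$$

***Step 3: Applying Borsuk–Ulam.*** The map
$$\Phi:\mathbb R^{dn}\to\mathbb R^m,\qquad \Phi(w)=z(p\Lambda(w))-z(p\Lambda(-w)),$$
is continuous and odd. Let $S$ be its zero set. By hypothesis, $g(p\Lambda(w))=g(p\Lambda(-w))$ for $w\in S$. Thus $w\mapsto\tilde g(\Lambda(w))$ and $w\mapsto\tilde g(\Lambda(-w))$ are two lifts of one continuous map on $S$. The set $S_0\subseteq S$ on which they agree is therefore both open and closed in $S$.

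The set $S_0$ is symmetric and contains $0$. By Steps 1 and 2 it is bounded, hence compact. Since $S\setminus S_0$ is closed, there is $\varepsilon>0$ such that all its points are at distance more than $\varepsilon$ from $S_0$.

Let $V$ be the open $\varepsilon$-neighbourhood of $S_0$. It is bounded and symmetric, it contains $0$, and its boundary misses $S$. So $\Phi$ has no zero on $\partial V$, and $m\ge dn$. ∎

## C Proof of Theorem 4

SAFE's relations are compact polyhedra. For each of (A1)–(A3), the pairs violating it form a closed set, so REACH's relation is open. It is defined by linear inequalities after linear quantifier elimination. Thus the game is linear and robust.

***Part 1.*** Every valuation has a legal answer: the point specified in (A3) if that condition applies, otherwise $\gamma_0(\theta)$ if (A2) applies, and otherwise any point of $B$. The function $f(l_t,x)=N-t$ is non-negative and drops by one with every move, and all states at $l_N$ are targets. So $f$ is a ranking certificate.

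Each fixed answer is legal on an open set of valuations. By compactness, finitely many answers cover all valuations that SAFE can produce. Choosing the first legal one gives a piecewise constant memoryless winning strategy.

***The histories.*** Let $H$ be the compact set of sequences $(x_1,\dots,x_{n+1})$ that SAFE can choose. A sequence can leave $B$ only by freezing, and afterwards it can only carry. Hence $H$ is the union of $B^{n+1}$ and the compact sets
$$H_{j,k}=\big\{(x_1,\dots,x_{j-1},\gamma_k(\theta),c(\theta,s),\dots,c(\theta,s)):\ x_1,\dots,x_{j-1}\in B,\ (\theta,s)\in W_{j,k}\big\}.$$
The parameters $\theta$ and $s$ are continuous functions on $H_{j,k}$. Points with $s=0$ lie in $B^{n+1}$. A point with $s>0$ lies in no other piece, because the time of leaving $B$ determines $j$, and then $x_j$ determines $k$.

***Part 2.*** For each query $i$, define $a_i:H\to B$ to be $x_i$ on $B^{n+1}$. On $H_{j,k}$, put
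$$a_i=\begin{cases}\gamma_0(\theta)&j<i,\\ \gamma_k(\theta)&j=i,\\ \rho_{\min(s,1)}(x_i)&j>i.\end{cases}$$
Each formula equals $x_i$ when $s=0$, so $a_i$ is well defined and continuous.

The answer $a_i$ satisfies (A1). It satisfies (A2) because $\rho_1(B)\subseteq E$. It satisfies (A3) because only histories in $H_{j,k}$ end at $c(\theta_{j,k},2)$.

REACH stores $x_1,\dots,x_n$ in $dn$ registers. The translates $(B\cup C)+v_i$ are disjoint, so the prescribed answer is a continuous function on the compact set of possible pairs of valuation and register content. Tietze's theorem extends it to a continuous move map. Lemma 3(2) gives a polynomial winning strategy with $dn=d(N-2)$ registers.

***Part 3.*** Fix a continuous winning strategy with $m$ registers. When REACH moves, the registers hold $z(x_1,\dots,x_n)$ for a continuous map $z$. Her answer to query $i$ is the continuous function
$$y_i(x_1,\dots,x_{n+1})=\sigma_{n+1}\big(x_{n+1}+v_i,\ z(x_1,\dots,x_n)\big).$$
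By (A1), we may define $b_i=r\circ y_i:H\to B$. Fix a base point $*\in B$, and define
$$g:B^n\to B^n,\qquad g(x)=\big(b_1(x,*),\dots,b_n(x,*)\big).$$
The value $g(x)$ depends only on $z(x)$. By Lemma 5, it suffices to show that $g$ is injective on fundamental groups.

***Step 1: Forced loops.*** Consider the loop in $B^{n+1}$
$$\ell_{j,k}(\theta)=(*,\dots,*,\gamma_k(\theta),\gamma_0(\theta),\dots,\gamma_0(\theta)),$$
where $\gamma_k$ is in position $j$. We claim that, up to free homotopy in $B$,
$$b_i\circ\ell_{j,k}\simeq\gamma_0\quad(j<i),\qquad\qquad b_i\circ\ell_{i,k}\simeq\gamma_k. \tag{1}$$

Fix $j\le i$, and put $k'=0$ if $j<i$ and $k'=k$ if $j=i$. Let $h(\theta,s)\in H_{j,k}$ be the history with parameters $(\theta,s)$ whose first $j-1$ entries are $*$.

The part of $W_{j,k}$ with $s\ge1$ is a circle with a whisker, so it is connected. By (A2), $y_i\circ h$ maps it into the union of the disjoint open $\eta$-neighbourhoods of $E,\gamma_0(\mathbb S),\dots,\gamma_d(\mathbb S)$. Its image therefore lies in just one of them. By (A3), applied at the tip of the whisker, this is the neighbourhood of $\gamma_{k'}(\mathbb S)$. Applying (A2) again gives
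$$\|y_i(h(\theta,1))-\gamma_{k'}(\theta)\|<\eta\qquad\text{for all }\theta.$$
The straight-line homotopy followed by $r$ shows that $b_i\circ h(\cdot,1)\simeq\gamma_{k'}$. Decreasing $s$ from $1$ to $0$ deforms $h(\cdot,1)$ to $\ell_{j,k}$ within $H$. This proves (1).

***Step 2: The free factors.*** Write $\pi_1(B)=F\times A$, where $F$ is free of rank two and $A=\mathbb Z^{d-2}$. Correspondingly,
$$\pi_1(B^{n+1})=\prod_{j=1}^{n+1}(F_j\times A_j).$$
Fix $i\le n$. Let $\beta:\pi_1(B^{n+1})\to F$ be the homomorphism induced by $b_i$, followed by the projection to $F$. We show that $\beta$ is injective on $F_i$.

The loops $\ell_{i,1}$ and $\ell_{i,2}$ represent, up to conjugacy, elements $f_1w$ and $f_2w$. Here $f_1,f_2\in F_i$, and $w\in\prod_{j>i}F_j$ represents their common tail. The loops $\gamma_1$ and $\gamma_2$ surround different holes. So, by (1), the elements $\beta(f_1w)$ and $\beta(f_2w)$ have independent images in the abelianization $\mathbb Z^2$ of $F$. In particular, they do not lie in a common cyclic subgroup.

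Both elements commute with $\beta(w)$. The centralizer of a non-trivial element of a free group is cyclic, so $\beta(w)=1$. Hence $\beta(F_i)$ is a non-cyclic subgroup of $F$ generated by two elements, and it is therefore free of rank two. A surjection between free groups of the same finite rank is injective. Thus $\beta$ is injective on $F_i$.

***Step 3: The abelian factors.*** This step is empty for $d=2$. Regard $A$ as a subgroup of $H_1(B)$, and likewise for each $A_j$. For $k\ge3$, the class $[\gamma_k]-[\gamma_1]$ is the basis vector $e_{k-2}$ of $A$. Similarly, $[\ell_{j,k}]-[\ell_{j,1}]$ is the corresponding basis vector of $A_j$.

By (1), the map induced by $b_i$ on first homology is zero on $A_j$ for $j<i$, and it maps $A_i$ isomorphically onto $A$. Given a non-zero element of $A_1\times\dots\times A_n$, let $i$ be the index of its last non-zero component. Its image under $b_i$ is then non-zero in homology. So $g_*$ is injective on $A_1\times\dots\times A_n$.

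***Step 4: The kernel.*** Let $\kappa\in\ker g_*$, and suppose that its component in some $F_i$ is non-trivial. Since $F_i$ has trivial centre, there is $f\in F_i$ with $[\kappa,f]\ne1$. This commutator lies in $F_i\cap\ker g_*$, contradicting Step 2. Hence $\kappa\in A_1\times\dots\times A_n$, and Step 3 gives $\kappa=1$.

Lemma 5 now gives $m\ge dn=d(N-2)$. ∎

## D Proof of Theorem 6

We use the semialgebraic case of a theorem of Basu, Cox and Percival [2]. *For a continuous semialgebraic function on a compact semialgebraic set $H$, there are a compact semialgebraic set $\Gamma$ and a continuous semialgebraic surjection $q:H\to\Gamma$ whose fibres are exactly the connected components of the level sets of the function.*

We also use three standard facts [6]. Semialgebraic sets have finitely many connected components, these components are path-connected, and compact semialgebraic sets have finite semialgebraic triangulations.

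By Lemma 3(2), we may start from a polynomial winning strategy. Let $H_t$ be the set of prefixes $(x_0,\dots,x_t)$ of its plays, and write $\operatorname{last}(h)$ for the final entry of a prefix $h$. If SAFE owns move $t$, then
$$H_t=\{(h,x'):h\in H_{t-1},\ (\operatorname{last}(h),x')\in U_t\}.$$
If REACH owns it, then $H_t=\{(h,\mu_t(h)):h\in H_{t-1}\}$ for a polynomial $\mu_t$. By induction, each $H_t$ is compact and semialgebraic.

Let $q_t:H_t\to\Gamma_t$ be the quotient associated with the function $\operatorname{last}$. This function descends to a continuous semialgebraic map $\operatorname{val}:\Gamma_t\to\mathbb R$ with finite fibres. Thus $\Gamma_t$ has dimension at most one, so it is a finite graph. Fix an embedding $\iota_t:\Gamma_t\to\mathbb R^3$.

The new strategy maintains a point $\zeta_t\in\Gamma_t$ with
$$\operatorname{val}(\zeta_t)=x_t. \tag{2}$$
Initially, $\zeta_0$ is the only point of $\Gamma_0$.

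***Step 1: Moves of SAFE.*** Suppose that SAFE owns move $t$. Put
$$D_t=\{(\zeta,x')\in\Gamma_{t-1}\times\mathbb R:\ (\operatorname{val}(\zeta),x')\in U_t\}.$$
The map $H_t\to D_t$ given by $(h,x')\mapsto(q_{t-1}(h),x')$ is a continuous surjection between compact Hausdorff spaces, hence a quotient map.

Its fibre over $(\zeta,x')$ is $q_{t-1}^{-1}(\zeta)\times\{x'\}$. This is a connected subset of a level set in $H_t$, so $q_t$ is constant on it. Therefore $q_t$ descends to a continuous map $\psi_t:D_t\to\Gamma_t$. Set $\zeta_t=\psi_t(\zeta_{t-1},x_t)$. This is defined for every legal move of SAFE, and it preserves (2).

***Step 2: Moves of REACH.*** Suppose that REACH owns move $t$. The pairs $(\operatorname{last}(h),\mu_t(h))$ with $h\in H_{t-1}$ form a compact subset of the open set $U_t$. So there is $\varepsilon>0$ such that, for all $h\in H_{t-1}$ and $x\in\mathbb R$,
$$|x-\operatorname{last}(h)|<\varepsilon\quad\Longrightarrow\quad(x,\mu_t(h))\in U_t. \tag{3}$$

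Subdivide a semialgebraic triangulation of $\Gamma_{t-1}$ until $\operatorname{val}$ varies by less than $\varepsilon$ on each closed edge. Choose one history above each vertex.

The preimage of a closed edge is connected, because $q_{t-1}$ is a closed surjection with connected fibres. It is also semialgebraic, so it is path-connected. Within this preimage, join the histories chosen for the two endpoints by a path. Together these choices define a continuous map $\chi:\Gamma_{t-1}\to H_{t-1}$ with
$$|\operatorname{last}(\chi(\zeta))-\operatorname{val}(\zeta)|<\varepsilon\qquad\text{for all }\zeta.$$

REACH plays $x_t=\mu_t(\chi(\zeta_{t-1}))$, which is legal by (2) and (3). She sets $\zeta_t=q_t(\chi(\zeta_{t-1}),x_t)$, which preserves (2).

***Step 3: Three registers.*** At the label $l_t$ with $t\ge1$, the registers hold $\iota_{t-1}(\zeta_{t-1})$. By Steps 1 and 2, the point $\zeta_t$ is a continuous function of this content and $x_t$, on a compact set containing all pairs that can occur. The same is true of the next content $\iota_t(\zeta_t)$ and, if REACH moves next, of her move. At $l_0$ these are constants. Tietze's theorem extends the update and move maps to all of $\mathbb R\times\mathbb R^3$.

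Every move of the resulting continuous strategy is legal. By (2), every completed play ends in $\operatorname{val}(\Gamma_N)=\operatorname{last}(H_N)\subseteq\mathcal O$. The strategy is therefore winning, and Lemma 3(2) replaces it by a polynomial winning strategy with three registers. ∎
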